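# Condorcet Cycles Can Survive Localization: Superexponential Lower Bounds for Consensus Ranking Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A *consensus ranking distribution* (CRD), as defined by Clémençon and Irurozki, summarizes a law on the symmetric group $\mathfrak S_n$ by a partition and a Kemeny median for each cell. The medians and the intra-cell distortion are given by pairwise majority formulas exactly when no cell has a Condorcet cycle. We ask how many cells are needed to reach this situation. For all large $n$, we construct a law for which every partition into cycle-free cells, of any shape, has at least $\exp\big(cn\sqrt{\log n}/(\log\log n)^{5/2}\big)$ cells. We then consider partitions whose intra-cell distortion is within a fixed factor $R$ of the best possible for their size. For these, a second law raises the bound to $(n!)^{c_R}$, which is optimal up to the constant $c_R>0$. On all such partitions below that size, the majority formula underestimates the intra-cell distortion by a constant factor.

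## 1 Introduction

Much of the statistical analysis of preference data relies on pairwise comparisons. When the majority relation of a population is transitive, its Kemeny median and its dispersion can be read directly from the pairwise probabilities (Korba et al., 2017). Heterogeneous populations need not be transitive, and a single median describes them poorly in any case. Clémençon & Irurozki (2026) therefore partition $\mathfrak S_n$ and keep one median per cell. Their COAST algorithm builds the partition by successive pairwise comparisons, and they bound its distortion, up to a factor 2, in terms of local pairwise probabilities.

One would like to go further and recover the exact formulas of the transitive case within each cell. This seems plausible, because cells become more homogeneous as the partition is refined, and singletons are transitive. Moreover, $C^n$ cells always suffice to bring the distortion below any fixed fraction of the diameter, with $C$ depending on that fraction only.

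In this article we show that this improvement can require far more cells.

- There is a population of $\exp\big(n(\log n)^{1/2-o(1)}\big)$ voters in which *every* group of at least $\log n$ voters has a Condorcet cycle (Theorem 1). Hence no bound of the form $C^n$ holds for the number of cycle-free cells, even with no constraint on their shape or their distortion.
- If the partition must have intra-cell distortion within a constant factor of the optimum, the worst-case number of cells is $\exp(\Theta(n\log n))$ (Theorem 2). On the logarithmic scale, this is the order required to list all rankings.

Section 2 fixes the notation and discusses related work. The lower bounds are stated in Section 3, and the construction behind them is described in Section 4. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Background and Preliminaries

A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to item $i$. We write $d_\tau$ for the Kendall distance, $W$ for the associated Wasserstein distance, $\#A$ for cardinality and $\mathrm{KL}$ for relative entropy. Logarithms are natural. Cells of zero mass are ignored.

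### 2.1 Local Medians and Majority Cycles

Let $\Sigma$ be a random ranking with law $Q$. Put $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$, and define the *margin* $F(i,j)=p_{i,j}-p_{j,i}$. Following Clémençon & Irurozki (2026), we use three measures of variability:

$$V_Q=\min_\sigma \mathbb E\,d_\tau(\Sigma,\sigma),\qquad V'_Q=\sum_{i<j}p_{i,j}p_{j,i},\qquad V''_Q=\sum_{i<j}\min\{p_{i,j},p_{j,i}\}.$$

A minimizer in the first formula is a *Kemeny median*. The quantity $V'_Q$ is half the expected distance between two independent copies of $\Sigma$, so $V'_Q\le V_Q\le 2V'_Q$.

**Definition 1** (Cycles). The law $Q$ is *acyclic* if the digraph $\{(i,j):F(i,j)>0\}$ has no directed cycle. For $\eta>0$, it has an *$\eta$-cycle* if there are items $i,j,l$ with $p_{i,j},\,p_{j,l},\,p_{l,i}\ge 1/2+\eta$.

Weak stochastic transitivity, meaning transitivity of the relation $p_{i,j}\ge 1/2$, implies acyclicity. Our lower bounds therefore apply to it and to all stronger conditions. Summing over pairs gives

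$$\mathbb E\,d_\tau(\Sigma,\sigma)=V''_Q+\sum_{(i,j):\ F(i,j)>0,\ \sigma(i)>\sigma(j)}F(i,j). \tag{1}$$

Thus $V_Q\ge V''_Q$, with equality if and only if $Q$ is acyclic. In that case the medians are the rankings that agree with every strict majority. In particular, the inequality $V\le V''$ displayed in Section 4.1 of Clémençon & Irurozki (2026) holds precisely for acyclic cells.

Now fix a law $P$. A cell $\mathcal C\subset\mathfrak S_n$ inherits these notions from the conditional law $P_{\mathcal C}$. For a partition $\mathcal P$, set

$$\mathcal E(\mathcal P)=\sum_{\mathcal C\in\mathcal P}P(\mathcal C)V(\mathcal C),$$

and define $\mathcal E'$ and $\mathcal E''$ likewise. We call $\mathcal E$ the *intra-cell distortion*. The CRD $P_{\mathcal P}$ puts mass $P(\mathcal C)$ on a median of each cell, and satisfies $W(P,P_{\mathcal P})\le\mathcal E(\mathcal P)\le2\mathcal E'(\mathcal P)$ (Clémençon & Irurozki, 2026, Proposition 1).

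Let $\mathcal E^*_K$ be the minimum of $\mathcal E$ over partitions with at most $K$ cells. It is also the minimum of $W(P,P_{\mathcal P})$ over these partitions, because the Voronoi partition of the atoms of $P_{\mathcal P}$ has intra-cell distortion at most $W(P,P_{\mathcal P})$.

### 2.2 Known Obstacles to Transitivity

We are not aware of earlier work on the worst-case number of acyclic cells. Three related observations serve as benchmarks.

**Condorcet domains.** These are sets of rankings on which *every* distribution is acyclic. Their maximum size is exponential in $n$; see Raz (2000) for the upper bound and Karpov et al. (2026) for recent constructions. Deleting or partitioning voters so as to obtain such domains has been studied algorithmically (Bredereck et al., 2015; Kraiczy & Elkind, 2022). The size bound does not apply to our cells, which need to be acyclic for one distribution only. The whole of $\mathfrak S_n$ is acyclic under the uniform law.

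**Transitivity with a margin.** The closest result is due to Acan et al. (2017, Theorem 2), who sharpen a theorem of Leighton and Moitra. If $p_{i,j}>1/2+h$ for all $i<j$, then the entropy of $\Sigma$ is at most $(1-h^2/8)\,n\log n$. Under the uniform law, a cell that is transitive with a fixed margin therefore has mass $n^{-\Omega(n)}$. The margin is essential to this argument. We assume none, and we allow ties.

**Independent paradoxes.** Split the items into $\lfloor n/3\rfloor$ consecutive triples, and rotate each triple uniformly and independently. In an acyclic cell, each triple has a rotation of probability at least $1/2$, so its entropy is at most $\frac32\log2$. By subadditivity, the cell has mass at most $(2^{3/2}/3)^{\lfloor n/3\rfloor}$. This elementary example gives an exponential lower bound. Blocks of bounded size in a fixed order cannot give more, since they generate only exponentially many rankings.

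## 3 Lower Bounds on the Number of Cells

We first allow arbitrary partitions, and then turn to those that summarize $P$ well.

### 3.1 Arbitrary Partitions

Set $\psi(n)=\sqrt{\log n}/(\log\log n)^{5/2}$.

**Theorem 1** (Cycles in every large group). *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, there is a list of $N\ge\exp(cn\psi(n))$ rankings in $\mathfrak S_n$ with the following properties.*

1. *The empirical law of every sublist with at least $\log n$ members has a $(\log n)^{-1/2}$-cycle.*
2. *For all $i\ne j$, at least $N/4$ members rank $i$ before $j$.*

By a *comparison tree* we mean a binary tree with splits of the form $\sigma(i)<\sigma(j)$, as in COAST, chosen by any rule.

**Corollary 1.** *Let $n$ and $N$ be as in Theorem 1.*

1. *There is a law $P$ such that, in every partition with $K$ cells, the acyclic cells have total mass at most $K(\log n)/N$. A partition into acyclic cells thus has at least $N/\log n$ cells.*
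2. *For every $h\in(0,1/2)$, there is a law with $p_{i,j}\ge1/2+h$ for all $i<j$, for which every comparison tree with at least one split and only acyclic leaves has at least $N/(4\log n)$ leaves.*

*Proof.* Let $P$ be the empirical law of the list. An acyclic cell contains fewer than $\log n$ members, which proves the first claim.

For the second, use $(1/2+h)\delta_{\mathrm{id}}+(1/2-h)P$. One side of the root split excludes the identity, and it contains at least $N/4$ members. Its leaves have the same conditional laws as under $P$. ∎

In the second claim, the law starts out strictly transitive and satisfies the low-noise condition $\mathbf{NA}(h)$ of Korba et al. (2017). Any first split creates cycles that take superexponentially many further splits to remove.

**Remark 1** (Small distortion comes first). Divide the ranks into $m\le n$ nearly equal intervals, and record the interval of each item. This gives at most $m^n$ cells and $\mathcal E=O(n^2/m)$ for every law. Take $m=\lfloor e^{c\psi(n)/2}\rfloor$. For the first law of Corollary 1, this many cells achieve distortion $o(n^2)$. Yet every partition of that size puts all but $o(1)$ of the mass in cells that have cycles.

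### 3.2 Near-Optimal Partitions

**Theorem 2** (Factorial lower bound). *For every $R\ge1$ there is $c_R>0$ such that, for all $n$ sufficiently large in terms of $R$, some law $P$ on $\mathfrak S_n$ has the following property. Let $1\le K\le(n!)^{c_R}$, and let $\mathcal P$ be any partition with at most $K$ cells and $\mathcal E(\mathcal P)\le R\,\mathcal E_K^*$. Then the cells that have a $c_R$-cycle have total mass at least $1/2$, and*

$$\mathcal E''(\mathcal P)\le(1-c_R)\,\mathcal E(\mathcal P).$$

The range of $K$ is optimal up to the value of $c_R$, since the $n!$ singletons are acyclic and have zero distortion. Note that a single law works for all $K$ in the range.

**Remark 2** (Optimal distortion). With $R=1$, the theorem shows that the minimum of $\mathcal E''$ falls short of the optimal Wasserstein distortion $\mathcal E_K^*$ by a constant factor throughout this range. With $R=2$, it covers every partition that minimizes $\mathcal E'$ or $\mathcal E''$ among those with at most $K$ cells, because $\mathcal E'\le\mathcal E''\le\mathcal E\le2\mathcal E'$.

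## 4 Hierarchical Populations and Cycles

Both theorems use the same construction. Voters are the leaves of an auxiliary tree, which is unrelated to the partition. Each level refines the ranking produced by the levels above it.

### 4.1 The Construction

Let $q$ be a multiple of 3, and put

$$\varepsilon=10^{-3},\qquad k=q^2/\varepsilon^2,\qquad \rho=\varepsilon^5/(3q).$$

Take a complete $M$-ary tree of depth $r$. Its non-root vertices are called *nodes*. The levels are grouped into *periods* of length $\Lambda$, so that a node $v$ at depth $t$ has period $e(v)=\lceil t/\Lambda\rceil$.

**Definition 2** (Records and arrays). A *record* consists of

- a *class* $T\in\{1,\dots,B\}$;
- a *slot* $S_v\in\{0,\dots,q-1\}$ for each node $v$;
- a *label* $Z_{e,s}\in\{0,1,2\}$ for each period $e$ and each $s\in\{0,\dots,q-1\}$.

Its *position* at node $v$ is $Y_v=3S_v+Z_{e(v),S_v}$. An *array* assigns a record to each item. A ranking *follows* the leaf with path $v_1,\dots,v_r$ if it sorts the items lexicographically by $(T,Y_{v_1},\dots,Y_{v_r})$, with ties broken arbitrarily.

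Labels decide a comparison only when two slots coincide. Since they are shared by all nodes of a period, their effect persists after averaging over many voters. They make the items behave like nontransitive dice (Steinhaus & Trybuła, 1959), with margins of order $1/q$.

Let $\mu$ be the uniform law on records, and let $\nu$ be the law of the record of a uniformly chosen item. For a set $A$ of positions, slots and labels, define

$$\Delta(A)=\mathrm{KL}\big(\nu_{T,A}\,\|\,\mu_{T,A}\big),$$

where the subscripts indicate the joint law of $T$ and the variables in $A$. Inside $\Delta$, a node $v$ stands for its position $Y_v$. A set of nodes is *rooted* if, together with the root, it forms a subtree.

**Definition 3** (Regularity). An array is *regular* if every rooted set $H$ with $1\le\#H\le3k$ satisfies

$$\Delta(H\cup\{\text{all labels}\})\le\rho\,\#H.$$

**Lemma 1.** *Suppose that $M=\lfloor e^{\rho n/4}\rfloor$ and $B\,(3q)^{3k}\,3^{q\lceil r/\Lambda\rceil}\le\sqrt n$. If $n$ exceeds an absolute constant, then $n$ independent records with law $\mu$ form a regular array with probability at least $1-n^{-3}$.*

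### 4.2 Finding a Cycle

Regularity involves only a few nodes at a time. The next result shows that it nevertheless forces cycles in every diffuse distribution on the leaves.

**Proposition 1** (Diffuse groups have cycles). *There is an absolute constant $q_0$ for which the following holds. Consider a regular array with*

$$q\ge q_0,\qquad 1\le\Lambda\le\varepsilon^4q/\log^2q,\qquad 1\le r\le\varepsilon^4q^2/\log^2q.$$

*Let $x$ be a random leaf that may be undefined with probability at most $\varepsilon/q$, and suppose that each leaf has probability at most $q^{-2}$. Let $\Sigma\sim Q$ be a random ranking that follows $x$ whenever $x$ is defined. Then $Q$ has a $1/(24q)$-cycle, and*

$$V_Q-V''_Q\ge\gamma(q)\,n^2/B,$$

*where $\gamma(q)>0$ depends on $q$ only.*

We outline the proof. Let $w_v$ be the probability that $x$ descends from $v$ or equals it, and write $w(A)=\sum_{v\in A}w_v$. We look for three items that have equal positions on a rooted set of nodes. The voters then compare these items at the *frontier* of the set, which consists of the nodes outside it whose parent is in it or is the root. The set is grown by the following procedure, where $\Gamma=2\varepsilon^{-2}\log q$.

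> **Frontier Selection**
>
> 1. (Initialization.) Set $H=\emptyset$. The set $H$ will contain nodes and labels.
> 2. (Iterations.) Let $J$ consist of the $k$ heaviest frontier nodes, or of all of them if there are fewer. Apply one of the following rules, update $J$, and repeat until neither rule applies.
>    - (a) (Biased variables.) If a nonempty set $A$, made of nodes of $J$ and labels outside $H$, satisfies $\Delta(H\cup A)-\Delta(H)>\varepsilon^2\#A$, add $A$ to $H$.
>    - (b) (Dominant node.) If a frontier node has weight at least $\max\{w(J),1/(2q)\}/\Gamma$, add it to $H$.
> 3. (Output.) Return $H$, $J$, and the set $J'$ of the other frontier nodes.

Rule (a) adapts the familiar device of fixing biased coordinates until the others are nearly uniform; see for instance Göös et al. (2016). When the procedure stops, no frontier node dominates. The sequential coupling of Marton (1986, 1996) then produces three items whose labels, and whose slots on $J$, are mostly cyclic shifts of one another.

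It remains to control $J'$, which may be very large. To first order, the bias of these nodes is a difference of item scores, and we remove it by choosing items with nearly equal scores. What is left is smaller than the margin created by the labels.

## 5 Conclusion and Perspectives

In the worst case, localization does not restore the majority formulas until the number of cells is superexponential. For near-optimal partitions, we determined the order $n\log n$ of the logarithm of this number. For arbitrary partitions we did not: it lies between $cn\psi(n)$ and $n\log n$. These bounds are asymptotic, and their constants are far from optimized. They leave room for positive results under structural assumptions on $P$, such as mixtures with few components.

## A Technical Proofs

We use the following standard facts (Cover & Thomas, 2006).

- Pinsker's inequality: $\|\pi-\pi'\|_1^2\le2\,\mathrm{KL}(\pi\|\pi')$.
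- The method of types (Theorem 11.2.1 therein): the empirical law $\hat\pi$ of $n$ independent draws from a law $\pi$ on at most $a$ points satisfies $\mathbb P\{\mathrm{KL}(\hat\pi\|\pi)>y\}\le(n+1)^ae^{-ny}$.
- Data processing: $\Delta(A)$ is nonnegative, and does not decrease when $A$ is replaced by variables that determine it.
- The chain rule, in the following form. For any function $G$ of the record,

$$\mathbb E_\nu\,\mathrm{KL}\big(\nu(A'\mid T,A,G)\,\|\,\mu(A'\mid T,A)\big)=\Delta(A\cup A')-\Delta(A)+\mathrm I_\nu(A';G\mid T,A). \tag{2}$$

The mutual information in (2) is at most the logarithm of the number of values of $G$.

### Proof of Lemma 1

A rooted set of $t\le3k$ nodes can be built one node at a time, by choosing a parent and one of its children. There are thus at most $(3kM)^t$ such sets. For each of them, the variables in Definition 3, together with $T$, take at most $\sqrt n$ joint values. The probability that the array is not regular is therefore at most

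$$(n+1)^{\sqrt n}\sum_{t=1}^{3k}\big(3kMe^{-\rho n}\big)^t.$$

The hypothesis gives $3k\le\log n$, hence $q\le\varepsilon\sqrt{\log n}$, and $\rho n\ge n^{3/4}$ for large $n$. Since $Me^{-\rho n}\le e^{-3\rho n/4}$, the bound is below $n^{-3}$ for large $n$. ∎

### Proof of Proposition 1

Put $D=3k\rho=\varepsilon^3q$ and $\Theta=\varepsilon^{-3}\log^2q$. Choose $q_0$ so that all $q\ge q_0$ satisfy

$$q\ge2\Gamma\ge 2/\varepsilon,\qquad 2q\Gamma<k,\qquad 2\log q\le D,\qquad 2\Gamma\big(1+\log_2(2q\Gamma)\big)\le\Theta.$$

The hypotheses give $\Lambda\Theta\le\varepsilon q$ and $r\Theta\le\varepsilon q^2$. Frontier Selection terminates because $H$ grows at each step. The nodes of $H$ always form a rooted set. No frontier node descends from another, so the frontier has total weight at most 1.

**Step 1: the set $H$ stays small.** We first show that rule (b) adds at most $\Theta$ nodes at each depth.

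Fix a depth and a number $y\ge1/(2q\Gamma)$. Consider the nodes of that depth that are added by (b) and have weight in $[y,2y)$. Just before the first of them is added, $w(J)<2y\Gamma$. At that moment, each of them equals or descends from a frontier node of weight at least $y>1/k$, and such a frontier node must belong to $J$. Their subtrees are disjoint, so their total weight is at most $w(J)$. There are thus at most $2\Gamma$ of them. Summing over $y=2^t/(2q\Gamma)\le1$, for integers $t\ge0$, proves the claim.

Next, rule (a) adds at most $\varepsilon q$ elements in total. Suppose this holds before some step. Then $H$ has at most $\varepsilon q+r\Theta\le k$ nodes before the step, and at most $2k$ after it. Regularity gives $\Delta(H)\le D$ after the step. Each use of (a) has increased $\Delta(H)$ by more than $\varepsilon^2$ per element, and (b) never decreases it. So the total after the step is still at most $D/\varepsilon^2=\varepsilon q$.

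From now on, $H$, $J$ and $J'$ denote the output. The set $H$ has at most $k$ nodes, and at most $\Theta+\varepsilon q\le2\varepsilon q$ of them are leaves. The path to any leaf outside $H$ meets the frontier exactly once. Consequently

$$w(J)+w(J')\ge1-3\varepsilon/q. \tag{3}$$

Given the values of the variables in $H$, call a label $Z_{e,s}$ *frozen* if it belongs to $H$, or if $S_v=s$ for some node $v\in H$ of period $e$. Each period has at most $\varepsilon q+\Lambda\Theta\le2\varepsilon q$ frozen labels.

Conditioning on $T$ and $H$ fixes exactly the class, the slots of the nodes of $H$, and the frozen labels. Under $\mu$, all other slots and labels remain independent and uniform.

**Step 2: weights and entropy.** Give the slot $S_v$ weight $w_v$ for each $v\in J$. Give each label $Z_{e,s}$ weight $q^{-2}\sum_{v\in J':\,e(v)=e}w_v$. List these slots and all the labels as $\xi=(\xi_1,\xi_2,\dots)$, with weights $\omega_1\ge\omega_2\ge\cdots$. By (3),

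$$m:=\sum_l\omega_l=w(J)+w(J')/q\ge1/(2q).$$

Rule (b) no longer applies, and $q^{-2}\le1/(2q\Gamma)$. Hence $\omega_1\le m/\Gamma$. The frozen labels always have total weight at most $2\varepsilon w(J')/q\le2\varepsilon m$.

Define the score of an item, and its rounded version, by

$$g(i)=\frac2q\sum_{v\in J'}w_vS_v(i)\in[0,2),\qquad G(i)=\lfloor q\,g(i)/\varepsilon\rfloor .$$

The function $G$ takes at most $2q/\varepsilon\le q^2$ values. Let $X$ collect $T$, $G$ and the variables in $H$, and set

$$\delta_l=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\xi_l\mid X,\xi_1,\dots,\xi_{l-1})\,\|\,\mu(\xi_l\mid T,H)\big).$$

Under $\mu$, the $\xi_l$ are independent given $T$ and $H$. So $\sum_{l\le t}\delta_l$ is the left side of (2) with $A=H$ and $A'=\{\xi_1,\dots,\xi_t\}$. Since $Y_v$ determines $S_v$ and rule (a) no longer applies,

$$\sum_{l\le t}\delta_l\le\varepsilon^2t+2\log q\quad\text{for every }t.$$

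Summation by parts gives $\sum_l\omega_l\delta_l\le\varepsilon^2m+2\omega_1\log q\le2\varepsilon^2m$. By the Cauchy–Schwarz inequality,

$$\sum_l\omega_l\sqrt{\delta_l/2}\le\varepsilon m. \tag{4}$$

**Step 3: three coupled items.** Draw $X$ once, from its law under $\nu$. We build three sequences $\xi^0,\xi^1,\xi^2$, one coordinate at a time.

Let $q_l\in\{q,3\}$ be the size of the range of $\xi_l$. At step $l$, draw $U_l$ uniformly in $\{0,\dots,q_l-1\}$, independently of the past, and put

$$U_l^a=(U_l+aq_l/3)\bmod q_l,\qquad a\in\{0,1,2\}.$$

Given the past, each $U_l^a$ is uniform. Draw $\xi_l^a$ so that, given the past, it has law $\nu(\xi_l\mid X,\xi_1^a,\dots,\xi_{l-1}^a)$ and is maximally coupled with $U_l^a$. Then each $(X,\xi^a)$ has the law of $(X,\xi)$ under $\nu$. By the inequalities of Pinsker and Jensen,

$$\mathbb P\{\xi_l\text{ is not a frozen label and }\xi_l^a\ne U_l^a\}\le\sqrt{\delta_l/2}. \tag{5}$$

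Call $(X,\xi)$ the *type* of an item. Given everything drawn so far, choose $I_0,I_1,I_2$ independently, with $I_a$ uniform among the items of type $(X,\xi^a)$. Each $I_a$ is then a uniform item.

Fix $a$, with indices taken modulo 3, and write $i=I_a$ and $j=I_{a+1}$. Let $\beta(y,y')$ equal $1$ if $y<y'$ and $-1$ otherwise. Set

$$\Phi=\sum_l\omega_l\,\beta(\xi_l^a,\xi_l^{a+1}).$$

The variables $\beta(U_l^a,U_l^{a+1})$ are independent and have mean $1/3$. Their weighted sum has mean $m/3$ and standard deviation at most $\sqrt{\omega_1m}\le\varepsilon m$. Replacing the $U$'s by the $\xi$'s changes term $l$ by at most $2\omega_l$, and only if $\xi_l$ is a frozen label or one of two events of the form (5) occurs. With (4), this gives

$$\mathbb E|\Phi-m/3|\le\varepsilon m+2(2\varepsilon m+2\varepsilon m)=9\varepsilon m. \tag{6}$$

**Step 4: the nodes of $J'$.** Put $\beta_{e,s}=\beta(Z_{e,s}(i),Z_{e,s}(j))$. For $v\in J'$, define

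$$f_v(s,s')=\operatorname{sgn}(s'-s)-\frac{2(s'-s)}q+\mathbb I\{s=s'\}\,\beta_{e(v),s},\qquad \bar f_v=q^{-2}\sum_s\beta_{e(v),s}.$$

These are determined by the two types. We have $|f_v|\le1$ and

$$\beta(Y_v(i),Y_v(j))=\frac2q\big(S_v(j)-S_v(i)\big)+f_v(S_v(i),S_v(j)).$$

The items $i$ and $j$ have the same class, and the same positions on $H$. If the path to $x$ meets the frontier at $v$, it follows that

$$\operatorname{sgn}(\Sigma(j)-\Sigma(i))\ge\beta(Y_v(i),Y_v(j))\ge\beta(S_v(i),S_v(j)).$$

Average over $(x,\Sigma)$ with $i$ and $j$ held fixed. Use the first bound on $J'$, the second on $J$, and the bound $-1$ on the remaining event. The sum $\sum_{v\in J'}w_v\bar f_v$ is exactly the contribution of the labels to $\Phi$. By (3),

$$F(i,j)\ge\Phi+g(j)-g(i)+\Xi-3\varepsilon/q,\qquad \Xi=\sum_{v\in J'}w_v\big(f_v(S_v(i),S_v(j))-\bar f_v\big). \tag{7}$$

Moreover $|g(j)-g(i)|\le\varepsilon/q$, because $G(i)=G(j)$.

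To bound $\Xi$, let $\lambda$ be the uniform law on slots. Let $\pi,\pi'$ be two laws on slots, and put $y=\|\pi-\lambda\|_1$ and $y'=\|\pi'-\lambda\|_1$. The kernel $\operatorname{sgn}(s'-s)-2(s'-s)/q$ has zero row sums and zero column sums. Expanding $\pi\otimes\pi'$ around $\lambda\otimes\lambda$ therefore gives

$$\big|\mathbb E_{\pi\otimes\pi'}f_v-\bar f_v\big|\le\frac{y+y'}q+yy'\le y^2+y'^2+q^{-2}\le2\,\mathrm{KL}(\pi\|\lambda)+2\,\mathrm{KL}(\pi'\|\lambda)+q^{-2}. \tag{8}$$

If $J'$ is empty, then $\Xi=0$. Otherwise $\#J=k$. Sort $J'$ by decreasing weight and cut it into batches of $k$ nodes, the last possibly smaller. The largest weight $\bar w$ in a batch is at most the average weight in the preceding batch, where $J$ precedes the first. The numbers $\bar w$ thus sum to at most $1/k$.

Fix a batch. Condition on the two types, and reveal the pairs $(S_v(i),S_v(j))$ of this batch one node at a time. The items $i$ and $j$ remain conditionally independent throughout. So the conditional law of the next pair is a product $\pi_v\otimes\pi'_v$, where $\pi_v$ is the law of $S_v$ under $\nu$ given the type of $i$ and its revealed slots.

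Under $\mu$, the slots of the batch are uniform and independent of $(T,H,\xi)$. The nodes of $H$, of $J$ and of the batch form a rooted set of size at most $3k$. Identity (2) and regularity give

$$\sum_{v\text{ in the batch}}\mathbb E\,\mathrm{KL}(\pi_v\|\lambda)\le D+2\log q\le2D,$$

and the same bound holds for $\pi'_v$.

Split the contribution of the batch to $\Xi$ into a martingale and a sum of conditional means. The martingale has $L^2$ norm at most $\bar w\sqrt k$. By (8), the sum of conditional means has $L^1$ norm at most $\bar w(8D+k/q^2)$. Summing over batches yields

$$\mathbb E|\Xi|\le\frac1{\sqrt k}+\frac{8D}k+\frac1{q^2}=\frac{\varepsilon+8\varepsilon^5}q+\frac1{q^2}\le\frac{2\varepsilon}q. \tag{9}$$

**Step 5: conclusion.** Combining (6), (7) and (9) with $1/q\le2m$, we obtain

$$\mathbb E\big(m/3-F(I_a,I_{a+1})\big)_+\le9\varepsilon m+6\varepsilon/q\le21\varepsilon m.$$

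By Markov's inequality, $F(I_a,I_{a+1})<m/6$ has probability at most $126\varepsilon<1/6$. So, with probability at least $1/2$, all three margins are at least $m/6\ge1/(12q)$. This gives a $1/(24q)$-cycle.

For the second assertion, note that the number of types is at most

$$\tau=B\,q^2(3q)^{2k}\,3^{q^3}.$$

Call a type *rare* if fewer than $n/(12\tau)$ items have it. Each $I_a$ has a rare type with probability at most $1/12$. Hence, with probability at least $1/4$, the three margins are at least $1/(12q)$ and none of the three types is rare. On this event, any fixed ranking $\sigma$ satisfies $\sigma(I_a)>\sigma(I_{a+1})$ for some $a$.

For fixed items $i'$ and $j'$, where the type of $j'$ is not rare, we have $\mathbb P\{I_a=i',\,I_{a+1}=j'\}\le12\tau/n^2$. Thus $\sigma$ reverses at least $n^2/(144\tau)$ pairs of margin at least $1/(12q)$. By (1),

$$V_Q-V''_Q\ge\frac{n^2}{1728\,q\,\tau},$$

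which has the required form. ∎

### Proof of Theorem 1

Let $q$ be the largest multiple of 3 such that $(3q)^{3k}3^{q^2}\le\sqrt n$. Then $q$ is of order $\sqrt{\log n/\log\log n}$, and $q\le\varepsilon\sqrt{\log n}$. Take

$$B=1,\qquad\Lambda=\lfloor\varepsilon^4q/\log^2q\rfloor,\qquad r=q\Lambda,\qquad M=\lfloor e^{\rho n/4}\rfloor.$$

For large $n$, these parameters satisfy the conditions of Lemma 1 and Proposition 1. Draw the records independently from $\mu$.

For $i\ne j$, the events $S_v(i)<S_v(j)$ at the $M$ children of the root are independent, and each has probability at least $1/3$. By Hoeffding's inequality, with probability at least $1-n^2e^{-M/72}$, at least $M/4$ of them occur for every ordered pair $(i,j)$. Fix a regular array with this property.

For each leaf, choose a ranking that follows it. The resulting list has $N=M^r$ members and satisfies the second assertion. Also, $\log N=r\log M$ is of order $nq/\log^2q$, that is, of order $n\psi(n)$.

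The uniform law on a sublist of at least $\log n\ge q^2$ members gives each leaf probability at most $q^{-2}$. Proposition 1 provides a $1/(24q)$-cycle, and $24q\le\sqrt{\log n}$. ∎

### Proof of Theorem 2

Fix a multiple $q$ of 3 with $q\ge q_0$, $\varepsilon^4q/\log^2q\ge1$ and $q>5000R/\varepsilon$. Put $b=3q$, and let $n$ be large in terms of $q$. Use the construction with

$$B=1,\qquad\Lambda=1,\qquad M=\lfloor e^{\rho n/4}\rfloor,\qquad\text{depth }r_n=\Big\lfloor\frac{\log n}{4\log b}\Big\rfloor.$$

**Step 1: the law $P$.** Draw the records independently from $\mu$. Let $u$ be a vertex of depth $t\le r_n-3$, possibly the root. Since $\Lambda=1$, the sequence of positions along the path to $u$ is uniform on $b^t\le n^{1/4}$ values. It is independent of all slots and labels at greater depths. Taking this sequence as the class, in lexicographic order, the three levels below $u$ form an array of depth 3 with $b^t$ classes.

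Call $u$ *good* if this array is regular and each of its classes contains at most $2n/b^t$ items. By Lemma 1 and Chernoff's bound, $u$ fails to be good with probability at most $2n^{-3}$. Call a leaf good if all its ancestors of depth at most $r_n-3$ are good. The expected proportion of bad leaves is at most $2r_nn^{-3}\le n^{-2}$.

Fix an array in which this proportion is at most $n^{-2}$. Choose a ranking $\sigma_x$ following each leaf $x$, and let $P$ be the law of $\sigma_x$ for a uniform leaf.

**Step 2: distances.** Let $\ell\le r_n-3$ and $K\ge M^\ell$. Choose one leaf below each vertex of depth $\ell$ as a centre. A good leaf disagrees with its centre only on pairs within a class, and there are at most $n^2/b^\ell$ such pairs. Bad leaves add at most 1 to the expected distance. The Voronoi partition of the centres therefore shows that

$$\mathcal E_K^*\le2n^2/b^\ell. \tag{10}$$

Conversely, suppose that $x$ and $x'$ descend from different children $v$ and $v'$ of a good vertex of depth $t$. Then

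$$d_\tau(\sigma_x,\sigma_{x'})\ge n^2/(648\,b^t). \tag{11}$$

To see this, note that by regularity and Pinsker's inequality, the laws of $(T,S_v,S_{v'})$ under $\nu$ and $\mu$ are within total variation distance $\sqrt\rho<1/36$. In each class, consider the event $\{S_v<q/3,\ S_{v'}\ge2q/3\}$ and the same event with $v$ and $v'$ exchanged. Both have $\mu$-mass $1/(9b^t)$. So, in at least half of the classes, both contain at least $n/(18b^t)$ items. The two rankings disagree on every pair made of one item from each event in the same class, which proves (11).

**Step 3: most of the mass lies in cells covered by Proposition 1.** Let $K<M^{r_n-3}$, and choose $\ell\le r_n-4$ with $M^\ell\le K<M^{\ell+1}$. Let $\mathcal P$ have at most $K$ cells and satisfy $\mathcal E(\mathcal P)\le R\mathcal E_K^*$. By (10), $\mathcal E(\mathcal P)\le2Rn^2/b^\ell$. Discard three kinds of cells:

- those of mass less than $1/(8K)$;
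- those with $V(\mathcal C)>16Rn^2/b^\ell$;
- those in which bad leaves have conditional probability at least $1/2$.

The discarded mass is at most $1/8+1/8+2n^{-2}\le1/2$.

Fix a remaining cell $\mathcal C$, and define the weights $w_v$ from the law of $x$ given $\sigma_x\in\mathcal C$. Every vertex of depth at least $\ell+2$ satisfies

$$w_v\le8KM^{-\ell-2}\le8/M\le q^{-2}. \tag{12}$$

Put $\alpha=\varepsilon/q$. Let $u$ be the deepest vertex with $w_u\ge1-\alpha$, and let $t$ be its depth. By (12), $t\le\ell+1\le r_n-3$. Some good leaf lies below $u$, so $u$ and all its ancestors are good.

Draw two leaves $x,x'$ independently from the conditional law. Every child of $u$ has weight less than $1-\alpha$. So, with probability at least $(1-\alpha)\alpha\ge\alpha/2$, the leaf $x$ descends from a child of $u$ from which $x'$ does not descend. Their last common ancestor is then $u$ or an ancestor of $u$. By (11),

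$$\frac{16Rn^2}{b^\ell}\ge V(\mathcal C)\ge V'(\mathcal C)\ge\frac\alpha4\cdot\frac{n^2}{648\,b^t}.$$

It follows that $b^{\ell-t}\le41472\,Rq/\varepsilon<b^2$, and so $t\ge\ell-1$. By (12), every vertex of depth $t+3$ has weight at most $q^{-2}$.

We can now apply Proposition 1 to the array of depth 3 below $u$. The random leaf in that proposition is the vertex of depth $t+3$ on the path to $x$, left undefined when $x$ does not descend from $u$. We conclude that $\mathcal C$ has a $1/(24q)$-cycle, and that $V(\mathcal C)-V''(\mathcal C)\ge\gamma(q)n^2/b^{\ell+1}$.

**Step 4: summation.** The remaining cells have total mass at least $1/2$, and $V\ge V''$ on all other cells. Therefore

$$\mathcal E(\mathcal P)-\mathcal E''(\mathcal P)\ge\frac{\gamma(q)\,n^2}{2b^{\ell+1}}\ge\frac{\gamma(q)}{4Rb}\,\mathcal E(\mathcal P).$$

Finally, $(r_n-3)\log M\sim\rho\,n\log n/(16\log b)$. The theorem follows with

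$$c_R=\min\Big\{\frac1{24q},\ \frac{\gamma(q)}{4Rb},\ \frac{\rho}{20\log b}\Big\}.\qquad∎$$
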